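# The Critical Trainable Proportion for a Fixed Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially trainable two-layer network, a proportion $P$ of the $m$ hidden neurons is optimized and the others keep their random initial values. He, Lao, Lu and Zhang found a small-$P$ phase transition in an upper bound for such networks, at a proportion independent of the width. We locate the transition in the approximation error itself, for each individual target. Consider spherical biased-ReLU features in dimension $d\ge3$ with initialization scale $\tau\ge1$, and put
$$\alpha=\frac{d+2}{d-1},\qquad P_c=\frac{(m/\tau)^{\alpha/4}}{m}.$$
For every non-affine target in the associated reproducing kernel Hilbert space (RKHS), the normalized gain tends to one as $m/\tau\to\infty$ if and only if $P/P_c\to\infty$. For non-affine polynomial targets, the expected squared error has exact order $(1+(m/\tau)^\alpha+(Pm)^4)^{-1}$ for all $m$, $\tau$ and $P$. There are no logarithmic factors and no restrictions on the weights. The lower bound rests on an inverse inequality for random ReLU features that remains valid when arbitrary neurons are added after the features have been drawn.

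## 1 Introduction

Random feature methods approximate a function from a linear space drawn in advance. Fully trainable networks adapt that space to the function. He, Lao, Lu and Zhang [6] connect the two models by training a proportion $P$ of the hidden neurons. They prove an error bound that is uniform over an RKHS ball. Most of its decrease occurs by $P\asymp1/\tau$, where $\tau$ measures the mismatch of the initialization.

Their experiments follow one target at a time. Their spherical experiment, for example, uses a fixed polynomial of degree four. A uniform bound need not describe this situation, because the hardest function in the ball changes with the width. This suggests the following question:

> *For one fixed target, how many neurons must be trainable before the network is substantially better than its random features?*

The answer is of order $(m/\tau)^{\alpha/4}$, and the exponent is the same for every non-affine target in the RKHS. In the dimension $d=5$ used in [6], the critical proportion is $P_c=\tau^{-7/16}m^{-9/16}$. It tends to zero with the width even at $\tau=1$, where the initialization is the measure that defines the RKHS.

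### 1.1 Main Results

**(i) Location of the Phase Transition.**

- *Exact rates.* For non-affine polynomial targets, Corollary 3.3 determines the error up to constants for all $m,\tau,P$. When $m\ge\tau$, it has order $(m/\tau)^{-\alpha}$ for $P\le P_c$ and order $(Pm)^{-4}$ for $P\ge P_c$.
- *A common threshold.* For every non-affine RKHS target, Theorem 3.4 shows that $P/P_c\to\infty$ is necessary and sufficient to recover asymptotically all of the gain from training.

**(ii) An Inverse Inequality in the Presence of Trainable Neurons.**

- *Control of the output weights.* Theorem 4.1 bounds a weighted $\ell_1$ norm of the output weights of the random neurons by the high-frequency part of the network. Adding $k$ arbitrary neurons creates only $O(k)$ exceptions.
- *Saturation of random features.* At $P=0$ it follows that no non-affine target, however smooth, has expected squared error $o(m^{-\alpha})$.

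### 1.2 Related Work

**Upper Bounds for Random Features.** Bach [1] relates the required number of features to ridge leverage scores, and [6] extends this to two groups of neurons. Liu, Mao and Xu [8] obtain Sobolev rates for prescribed and random ReLU features. These results bound the error from above over whole function classes. High-dimensional lower bounds such as [11] concern the limit $d\to\infty$, whereas our dimension and target are fixed.

**Saturation of Linearized Networks.** The closest lower bound is due to Mao and Xu [10]. For $m$ prescribed bias-free ReLU neurons on a sphere, they bound the error for a smooth target below by a multiple of $m^{-1/2}\underline h^{3/2}$, where $\underline h$ is the antipodal separation of the parameters. This is sharp for antipodally quasi-uniform parameters, but it loses a power of $m$ for independent samples. Related inverse theorems appear in [7, 9].

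We take from [10] the idea of controlling output weights by high frequencies. Separation cannot provide the sharp control here, since the fixed neurons are random and the trainable ones may lie arbitrarily close to them.

**Fully Trainable Shallow Networks.** The $L_2$ rate $k^{-2}$ for $k$ neurons and very smooth targets is known, up to logarithms, from Siegel and Xu [16]. Lower bounds of this order follow from counting linear pieces [15, 19]. Counting all pieces of a partially trainable network gives only $m^{-2}$. Our task is to show that the random pieces are much less useful, even when trainable neurons cooperate with them.

**Organization.** Section 2 describes the setting. Section 3 states the rates and the phase transition. Section 4 presents the inverse inequality, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries and Problem Setting

**Notation.** Throughout, $d\ge3$, $D=d-1$ and $\alpha=1+3/D$. Let $\mu$ and $\rho$ be the uniform probability measures on $\mathbb S^{d-1}$ and $\mathbb S^d$. The norm of $L_2(\mu)$ is $\|\cdot\|$. The projection onto spherical harmonics of degree $\ell$ is $\Pi_\ell$, and its rank is $N_\ell\asymp(1+\ell)^{d-2}$. We also write $\Pi_{\le K}$ and $\Pi_{>K}$. A function is *affine*, or a *polynomial*, if it is the restriction of one on $\mathbb R^d$. Constants $c,C$ depend only on $d$ unless stated otherwise.

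### 2.1 Model Space

We use the spherical model of [6, Section 4]. For $\theta=(\omega,b)$, let $\phi_\theta(x)=(\omega\cdot x+b)_+$. Let $\Sigma_k$ be the set of linear combinations of at most $k$ such neurons, with arbitrary parameters and coefficients.

The network has $m$ hidden neurons, of which $Pm\in\{0,\dots,m\}$ are trainable. The other parameters are drawn independently from the law on $\mathbb S^d$ with density
$$\frac{d\rho_0^{(\tau)}}{d\rho}=\frac1\tau\Big(1-b^2+\frac{b^2}{\tau^2}\Big)^{-(d+1)/2}\ge\frac1\tau,\qquad\tau\ge1.\tag{2.1}$$
If $V$ is the span of these fixed neurons, the network class is $\mathcal F_P=\Sigma_{Pm}+V$.

### 2.2 Approximation Task

For a target $f$, define
$$\mathcal E(P)=\mathbb E\inf_{F\in\mathcal F_P}\|f-F\|^2,\qquad G(P)=\frac{\mathcal E(0)-\mathcal E(P)}{\mathcal E(0)-\mathcal E(1)}.$$
Here $\mathcal E$ is the population error defined in [6], and $G$ is the normalized gain of that error rather than of a bound on it. Let $P_\varepsilon$ be the smallest proportion with $G(P)\ge1-\varepsilon$.

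The infimum is inside the expectation, so trainable neurons may depend on the fixed ones. The function $\mathcal E$ is non-increasing, because a trainable neuron can copy the fixed neuron it replaces.

### 2.3 Target Function Space

The RKHS $\mathcal H$ consists of the functions $f=\int a(\theta)\phi_\theta\,d\rho$ with $a\in L_2(\rho)$. Its norm is the least value of $\|a\|_{L_2(\rho)}$. By [6, Proposition 4.1],
$$\|f\|_{\mathcal H}^2\asymp\sum_{\ell\ge0}(1+\ell)^{d+2}\|\Pi_\ell f\|^2.\tag{2.2}$$
In particular, $\mathcal H$ is contained in the Sobolev space $H^2(\mathbb S^{d-1})$.

## 3 Approximation Results for a Fixed Target

### 3.1 Two-Sided Approximation Bounds

**Theorem 3.1 (Lower Bound).** *Let $f\in\mathcal H$ be non-affine and let $\delta\in(0,1)$. There is $c=c(d,f,\delta)>0$ such that, for each $m,\tau,P$, with probability at least $1-\delta$,*
$$\inf_{F\in\mathcal F_P}\|f-F\|^2\ge\frac{c}{1+(m/\tau)^\alpha+(Pm)^4}.$$

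The upper bound assigns a polynomial part of the target to the trainable neurons and the remainder to the fixed neurons.

**Theorem 3.2 (Upper Bound).** *For every $f\in\mathcal H$, every integer $R\ge1$ and every polynomial $p$ of degree at most $R$,*
$$\mathcal E(P)\le C\,\frac{\|f-p\|_{\mathcal H}^2}{(1+m/\tau)^{\alpha}}+C\,\frac{R^{6d+2}\|p\|^2}{(1+Pm)^4}.$$

For a polynomial target we may take either $p=0$ or $p=f$. Together with Theorem 3.1 for $\delta=1/2$, this gives the exact order.

**Corollary 3.3 (Exact Rate).** *If $f$ is a non-affine polynomial, then for all $m,\tau,P$,*
$$\mathcal E(P)\asymp\frac1{1+(m/\tau)^\alpha+(Pm)^4},$$
*with constants depending only on $d$ and $f$.*

### 3.2 The Phase Transition

The two growing terms in the denominator are equal at
$$P_c=\frac{(m/\tau)^{\alpha/4}}m=\tau^{-\frac{d+2}{4(d-1)}}\,m^{-\frac{3(d-2)}{4(d-1)}}.$$
This scale governs all RKHS targets, with no further smoothness assumption.

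**Theorem 3.4 (Critical Trainable Proportion).** *Let $f\in\mathcal H$ be non-affine.*

1. *Along any sequence $(m,\tau,P)$ with $m/\tau\to\infty$,*
$$G(P)\to1\quad\Longleftrightarrow\quad P/P_c\to\infty.$$
2. *There is $\varepsilon_f>0$ such that, for each $\varepsilon\in(0,\varepsilon_f)$, we have $P_\varepsilon\asymp P_c$ once $m/\tau$ is large enough. The constants depend on $d,f,\varepsilon$.*
3. *If $f$ is a polynomial, then in the same range $P_\varepsilon\asymp\varepsilon^{-1/4}P_c$, with constants depending only on $d,f$.*

Since $\tau P_c=(m/\tau)^{\alpha/4-1}$, this threshold is polynomially smaller than the threshold $1/\tau$ of the uniform bound in [6]. It also decreases more slowly with the mismatch.

**Remark 3.5 (Saturation at $P=0$).** The expected projection onto $V^\perp$ commutes with rotations, so it acts as a scalar on each harmonic degree. Hence $\mathcal E(0)$ for $f$ is at least $\mathcal E(0)$ for any component $\Pi_\ell f$. Theorem 3.1 therefore gives $\mathcal E(0)\ge c_f(1+m/\tau)^{-\alpha}$ for every non-affine $f\in L_2(\mu)$.

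## 4 Analysis of Random Caps

### 4.1 The Inverse Inequality

A neuron with $|b|\ge|\omega|$ is affine on the sphere. Since $t_+=t+(-t)_+$, every other neuron is an affine function plus a positive multiple of a *cap*
$$\psi_{u,z}(x)=(u\cdot x-\cos z)_+,\qquad u\in\mathbb S^{d-1},\quad0<z\le\pi/2.$$
For $\theta\in\mathbb S^d$, the radius $z$ satisfies $|b|=\cos z/\sqrt{1+\cos^2z}$.

On $\{|b|<1/\sqrt2\}$, the density (2.1) lies between $1/\tau$ and $C/\tau$. Thus a fixed neuron is non-affine with probability $\asymp1/\tau$. Conditionally on this event, $u$ is uniform, $z$ is independent of $u$, and $z$ has density at most $Cz$. We call a cap with this law a *random cap*.

Given an integer $n$, call a cap *small* if $z<n^{-1/D}$ and *regular* otherwise.

**Theorem 4.1 (Inverse Inequality).** *For each $\delta\in(0,1)$ there are $\eta_0>0$ and $n_0$, depending only on $d,\delta$, with the following property. Let $n\ge n_0$, $1\le k\le n^{2/3}$ and $M\le\eta_0n$. Let $\psi_i=\psi_{u_i,z_i}$, $1\le i\le M$, be independent random caps. With probability at least $1-\delta$:*

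1. *At most $n^{1-3/(2D)}$ caps are small.*
2. *Whenever $F=F_0+h+\sum_i\beta_i\psi_i$ with $F_0$ affine and $h\in\Sigma_k$, there is a set $J$ of at most $Ck$ indices such that*
$$\sum_{i\text{ regular},\ i\notin J}|\beta_i|z_i^{d/2}\le3n^{\alpha/2}\Big(\|\Pi_{>n^{1/D}}F\|+n^{-3}\|F\|\Big).\tag{4.1}$$

The number of exceptions has the best possible order, since $h$ can cancel any $k$ of the caps.

### 4.2 Detecting the Curvature of the Target

Let $(x,v,v')$ be a uniformly random orthonormal triple in $\mathbb R^d$. For $0<t\le1$, put
$$\Delta_tF=\sum_\pm F(x\cos t\pm v\sin t)-\sum_\pm F(x\cos t\pm v'\sin t).$$
Norms of $\Delta_tF$ are taken over the triple.

**Lemma 4.2 (Four-Point Difference).**

1. *$\Delta_t$ annihilates affine functions, and $\|\Delta_tF\|_p\le4\|F\|_{L_p(\mu)}$ for $p=1,2$.*
2. *For $F\in H^2$, we have $\|\Delta_tF\|_2\le Ct^2\|F\|_{H^2}$. As $t\to0$, $t^{-2}\Delta_tF$ converges in $L_2$ to a function $\mathcal DF$, which is zero only if $F$ is affine.*
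3. *For a cap $\psi$ of radius $z$,*
$$\mathbb P(\Delta_t\psi\ne0)\le Ct,\qquad\|\Delta_t\psi\|_1\le Ct^2z^{d-1}.$$
*Moreover, $\|\Delta_t\psi\|_2^2\ge ct^3z^d$ when $t\le cz$.*

**Mechanism.** A network close to an RKHS target has little high-frequency content. By (4.1), its regular fixed neurons outside $J$ then contribute little to $t^{-2}\Delta_tF$. For $t$ a small multiple of $1/k$, the remaining neurons contribute nothing on most triples. Such a network cannot reproduce $\mathcal Df$, and this contradiction yields Theorem 3.1.

## 5 Discussion and Conclusions

For a fixed non-affine RKHS target, the first $O((m/\tau)^{\alpha/4})$ trainable neurons reduce the error by at most a constant factor. Any number of larger order recovers asymptotically the entire gain. In the construction that achieves this, the trainable neurons represent the low degrees along a few ridge directions, and the fixed neurons represent the high degrees.

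For $P=o(P_c)$, we prove that the gain stays bounded away from one, but not that it tends to zero. The constants are not optimized, so the results give no numerical prediction at the widths used in [6]. The proofs require $d\ge3$. They concern best approximation and do not address whether gradient training attains it.

## Overview of the Appendices

- Appendix A proves Lemma 4.2 and two moment bounds for caps.
- Appendix B proves the inverse inequality.
- Appendix C proves the results of Section 3.

## A Estimates for Caps

### A.1 Proof of Lemma 4.2

**For item 1.** Each pair of points has the same sum, and each of the four points has law $\mu$.

**For item 2.** For smooth $F$ and a unit-speed geodesic $\gamma$,
$$F(\gamma(t))+F(\gamma(-t))-2F(\gamma(0))=\int_{-t}^t(t-|r|)\,\nabla^2F(\dot\gamma(r),\dot\gamma(r))\,dr.$$
The geodesic flow preserves the uniform measure on unit tangent vectors, which gives the norm bound. By density of smooth functions, the bound and the convergence to $\mathcal DF=\nabla^2F(v,v)-\nabla^2F(v',v')$ hold on $H^2$.

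If $\mathcal DF=0$, the trace-free part of $\nabla^2F$ vanishes. By Bochner's formula, its squared $L_2$ norm is
$$\frac{D-1}D\sum_\ell\mu_\ell(\mu_\ell-D)\|\Pi_\ell F\|^2,\qquad\mu_\ell=\ell(\ell+D-1).$$
Hence $\Pi_\ell F=0$ for all $\ell\ge2$.

**For item 3.** Let $\varphi$ be the angle between $x$ and $u$. If $|\varphi-z|>t$, all four points lie on one side of the cap boundary, so $\Delta_t\psi=0$. The complementary event has probability at most $Ct(z+t)^{d-2}$. For $t\le z$, we have $|\Delta_t\psi|\le Ctz$ on this event. For $t>z$, use $\|\psi\|_{L_1}\le Cz^{d+1}$. This proves the first two bounds.

For the last bound, write $u=x\cos\varphi+e\sin\varphi$ with $e\perp x$. The event
$$z+t/4\le\varphi\le z+t/3,\qquad v\cdot e\ge0.99$$
has probability at least $ctz^{d-2}$, and on it $|v'\cdot e|\le0.15$. For unit $\xi\perp x$ we then have
$$u\cdot(x\cos t+\xi\sin t)-\cos z=t\sin z\Big(\xi\cdot e-\frac{\varphi-z}t\Big)+O(t^2).$$
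If $t\le cz$, this is at least $\frac12t\sin z$ for $\xi=v$ and is negative for $\xi=-v,\pm v'$. So $\Delta_t\psi\ge ctz$ on the event. ∎

### A.2 Harmonic Estimates

Let $\mathsf P_\ell$ be the Legendre polynomial in dimension $d$, with $\mathsf P_\ell(1)=1$. It satisfies [17, Section 7.33]
$$|\mathsf P_\ell(\cos\varphi)|\le C(1+\ell\sin\varphi)^{-(d-2)/2}.\tag{A.1}$$
By the Funk–Hecke formula, $\Pi_\ell\psi_{u,z}(x)=N_\ell\chi_\ell(z)\mathsf P_\ell(u\cdot x)$ for some coefficients $\chi_\ell(z)$. In our variables, [6, Lemma C.3] states that for $\ell\ge2$ and $0<z<\pi$,
$$\chi_\ell(z)=c_{d,\ell}\,(\sin z)^{d+1}\mathsf J_{\ell-2}(\cos z),\qquad\chi_\ell(z)^2\le C\ell^{-d-2}(\sin z)^d.\tag{A.2}$$
Here $\mathsf J_r$ is the Jacobi polynomial of degree $r$ with both parameters $(d+1)/2$. Orthogonality of these polynomials shows that the $\chi_\ell$, $\ell\ge2$, are orthogonal on $(0,\pi)$ for the weight $(\sin z)^{-d}$.

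**Lemma A.1 (High-Frequency Parts).** *Let $n$ be large and $n^{1/D}\le K\le n^{3/4}$. Let $\Pi$ project onto the degrees in $(K,n]$. Every regular cap satisfies*
$$\|\Pi\psi_{u,z}\|^2\asymp z^dK^{-3}.\tag{A.3}$$
*Let $Z=\Pi\psi/\|\Pi\psi\|$, where $\psi$ is a random cap conditioned to be regular. Let $Z'$ be formed in the same way from any fixed regular cap. Then, for every $g\in L_2(\mu)$,*
$$\mathbb E\langle g,Z\rangle^2\le CK^{-D}\|g\|^2,\qquad\mathbb E\langle Z',Z\rangle^8\le CK^{-d}.\tag{A.4}$$

*Proof.* By (A.2), $\|\Pi_\ell\psi\|^2\le Cz^d\ell^{-4}$ for $\ell\ge2$. This gives the upper bound in (A.3).

For the lower bound, take $t=c_1/K\le c_1z$. Items 1 and 2 of Lemma 4.2 give
$$\|\Delta_t\Pi_{\le K}\psi\|_2^2\le Ct^4z^dK=Cc_1t^3z^d.$$
For small $c_1$, item 3 then implies $\|\Pi_{>K}\psi\|^2\ge cz^dK^{-3}$. The degrees above $n$ contribute at most $Cz^dn^{-3}$, which is negligible.

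Next,
$$\langle g,Z\rangle=\|\Pi\psi\|^{-1}\sum_{K<\ell\le n}\chi_\ell(z)\,\Pi_\ell g(u).$$
Averaging the square over $u$ and using (A.2) and (A.3) proves the first bound in (A.4).

For the second bound, fix $u$ and average over $z$, whose density is bounded. Orthogonality of the $\chi_\ell$ and the inequality $|\Pi_\ell Z'(u)|^2\le N_\ell\|\Pi_\ell Z'\|^2$ give
$$\mathbb E_z\langle Z',Z\rangle^2\le CK^3\sum_{\ell>K}|\Pi_\ell Z'(u)|^2\int_0^\pi\frac{\chi_\ell(z)^2}{(\sin z)^d}\,dz\le\frac CK.$$
Let $\varphi$ be the angle between the two cap centers. The addition formula and Cauchy–Schwarz give $|\langle Z',Z\rangle|\le\sup_{\ell>K}|\mathsf P_\ell(\cos\varphi)|$. Applying (A.1) to six of the eight factors,
$$\mathbb E\langle Z',Z\rangle^8\le\frac CK\int_0^\pi\frac{(\sin\varphi)^{d-2}}{(1+K\sin\varphi)^{3(d-2)}}\,d\varphi\le CK^{-d},$$
because $3(d-2)>d-1$. ∎

## B Proof of the Inverse Inequality

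**Outline.** We first bound all but $k$ regular output weights by a power of $n$. This allows the trainable part to be replaced by an element of a finite net. We then show that a sparse network correlates with few of the random caps. Applying this to a random sparsification of $F$ gives a recursion for the sorted weights, which improves the polynomial bound to (4.1).

Throughout this appendix, $n$ is large and $\eta_0$ is small.

### B.1 A Polynomial Bound and a Net

Let $\theta_i\in\mathbb S^d$ be the normalization of $(u_i,-\cos z_i)$. These vectors have bounded density with respect to $\rho$. Hence, with probability at least $1-Cn^{2-d}$,
$$|\theta_i\pm\theta_j|\ge2/n\qquad(i\ne j).\tag{B.1}$$

**Lemma B.1 (Polynomial Bound).** *There is an integer $A=A(d)$ such that, under (B.1), every $F$ in Theorem 4.1 satisfies $|\beta_i|\le n^A\|F\|$ for all but at most $k$ regular indices.*

*Proof.* Normalize the nonzero parameters of $h$ to unit length. Each is at distance less than $1/n$ from $\pm\theta_i$ for at most one $i$. Discard these indices and fix any remaining regular index $i$.

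Parametrize the boundary of cap $i$ by $x=u_i\cos z_i+\xi\sin z_i$, with $\xi$ in the unit sphere of $u_i^\perp$. For any other neuron $\theta=(\omega,b)$ of $F$,
$$\omega\cdot x+b=(\omega\cdot u_i\cos z_i+b)+\sin z_i\,\omega^\perp\cdot\xi,$$
where $\omega^\perp$ is the component of $\omega$ orthogonal to $u_i$. We have
$$|\omega\cdot u_i\cos z_i+b|+|\omega^\perp|\ge\operatorname{dist}(\theta,\mathbb R\theta_i)\ge c/n.$$
Since $\sin z_i\ge1/n$, this affine function of $\xi$ has maximum modulus at least $c/n^2$. As $\xi$ ranges over a sphere of dimension $d-2\ge1$, its modulus is at most $t$ on a fraction at most $Cn\sqrt t$ of the boundary.

There are at most $2n$ other neurons. For $t=cn^{-4}$, some boundary point $x_0$ therefore has $|\omega\cdot x_0+b|>t$ for all of them. On the geodesic ball of radius $t$ around $x_0$, the function $F$ is $\beta_i\psi_i$ plus an affine function.

This ball contains a ball of radius $t/2$ on each side of the boundary. On these two balls, $F$ equals two affine functions that differ by $\beta_i(u_i\cdot x-\cos z_i)$.

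The coefficients of an affine function are at most $Ct^{-2-D/2}$ times its $L_2$ norm on such a ball. Indeed, around the north pole, the functions $1$, $x_j/t$ for $j\le D$, and $(1-x_d)/t^2$ converge after rescaling to the linearly independent functions $1,y_j,|y|^2/2$. Thus $|\beta_i|\le Ct^{-2-D/2}\|F\|$. ∎

**Lemma B.2 (Net).** *Let $H$ be the orthogonal projection onto a subspace of the harmonics of degrees $2,\dots,n$. The set $\{Hh:h\in\Sigma_{2k},\ \|Hh\|\le n^{A+2}\}$ has an $n^{-3}$-net with at most $n^{Ck}$ elements.*

*Proof.* Modulo affine functions, $h=\sum_{j\le2k}a_j\psi_{u'_j,z'_j}$. By (A.2), each of the at most $Cn^D$ orthonormal coordinates of $Hh$ is a polynomial of degree at most $2n$ in the $2k(d+2)$ variables
$$a_j(\sin z'_j)^{d+1},\qquad\cos z'_j,\qquad u'_j.$$
Compare each coordinate with every multiple of $n^{-3-d}$ in $[-n^{A+2},n^{A+2}]$. This gives $n^C$ polynomials. Two elements of the set with the same sign vector are within $n^{-3}$ of each other.

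By Warren's theorem [18], in the form that includes zero signs [4], $p$ polynomials of degree at most $q$ in $r$ variables have at most $(Cpq)^r$ sign vectors. ∎

### B.2 Estimates at One Scale

The expected number of small caps is at most $Cn^{1-2/D}$. So item 1 of Theorem 4.1 fails with probability at most $Cn^{-1/(2D)}$. Condition on the indices and parameters of the small caps, and assume item 1. The regular caps remain independent. For the rest of this appendix, cap indices refer to regular caps.

Fix an integer $s$ with $k\le s\le\eta_0n$, and put
$$\eta=s/n,\qquad K=n^{1/D}\eta^{-1/4}\le n^{3/4}.$$
Let $\Pi$ and $Z_i$ be as in Lemma A.1. Let $U$ be the span of the images under $\Pi$ of the small caps, with orthogonal projection $\Pi_U$. Set
$$H=\Pi-\Pi_U,\qquad X_i=HZ_i.$$
Then $H$ annihilates affine functions and small caps, and $\|X_i\|\le1$. The first bound in (A.4) also holds for $X_i$. Let $\mathcal N$ be the net of Lemma B.2 for $H$.

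Since $1/n\le\eta$ and $D\ge2$ is an integer,
$$nK^{-D}\le\eta^{1/2},\qquad nK^{-d}\le\eta^{\frac1D+\frac d4}\le\eta^{5/4},\qquad K^{-D}\dim U\le\eta^{\frac3{2D}+\frac D4}\le\eta^{5/4}.\tag{B.2}$$

Call an index $j$ *good* if $\|X_j\|^2\ge1/2$ and $\sum_{i\ne j}\langle X_i,X_j\rangle^2\le\eta^{1/32}$.

**Lemma B.3 (Few Large Correlations).** *There is an integer $\Lambda=\Lambda(d)$ such that the following hold with conditional probability at least $1-C\eta^{1/8}$.*

1. *All but at most $s$ indices are good.*
2. *If $h_0\in\mathcal N$, $|I|\le8s$ and $g\in\operatorname{span}(h_0,X_i:i\in I)$, then at most $\Lambda s$ indices satisfy $|\langle X_j,g\rangle|>\eta^{1/8}\|g\|/\sqrt s$.*
3. *For every $y\in L_2(\mu)$, at most $\Lambda s$ indices satisfy $|\langle X_j,y\rangle|>\|y\|/\sqrt s$.*

*Proof.* **For item 1.** We have $\langle X_i,X_j\rangle=\langle Z_i,Z_j\rangle-\langle Z_i,\Pi_UZ_j\rangle$. By (A.4) and (B.2),
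$$\mathbb E\|\Pi_UZ_j\|^2\le C\eta^{5/4},\qquad\mathbb E\sum_{i\ne j}\langle Z_i,\Pi_UZ_j\rangle^2\le C\eta^{5/4}.$$
Rosenthal's inequality [14] states that $\mathbb E(\sum Y_i)^4\le C(\sum\mathbb EY_i)^4+C\sum\mathbb EY_i^4$ for independent $Y_i\ge0$. Applied conditionally on $Z_j$, it gives
$$\mathbb E\Big(\sum_{i\ne j}\langle Z_i,Z_j\rangle^2\Big)^4\le C(nK^{-D})^4+CnK^{-d}\le C\eta^{5/4}.$$
Thus each index fails to be good with probability at most $C\eta^{9/8}$. The expected number of failures is at most $Cs\eta^{1/8}$, and Markov's inequality proves the claim.

**For item 2.** We use sample compression [3]. Suppose a unit vector $g$ in $W=\operatorname{span}(h_0,X_i:i\in I)$ violates the claim on a set $T$ with $|T|>\Lambda s$. Put $t=\eta^{1/8}/\sqrt s$ and $\sigma_j=\operatorname{sign}\langle X_j,g\rangle$.

Let $g^*$ be the element of $W$ of least norm with $\sigma_j\langle X_j,g^*\rangle\ge t$ for all $j\in T$. Then $\|g^*\|\le1$. By the optimality conditions, $g^*$ is a nonnegative combination of the active constraint vectors projected onto $W$. Carathéodory's theorem reduces this combination to a set $T_0$ of at most $\dim W\le9s$ indices. Then $g^*$ is also the least-norm solution of the constraints in $T_0$ alone.

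Hence $g^*$ is determined by the description $(h_0,I,T_0,\sigma|_{T_0})$ and the caps indexed by $I\cup T_0$. Since $k\le n^{2/3}$,
$$k\log n\le3k\log(n/k)\le3s\log(1/\eta).$$
The number of descriptions is therefore at most $n^{Ck}(C/\eta)^{17s}\le\eta^{-Cs}$.

Fix a description and condition on its caps. We need only consider the case where it determines a vector $g^*$ of norm at most one. For $j\notin I\cup T_0$, the events $|\langle X_j,g^*\rangle|\ge t$ are independent. Their probabilities sum to at most $CnK^{-D}/t^2\le Cs\eta^{1/4}$. For large $\Lambda$, at least $r=(\Lambda-17)s$ of them occur with probability at most
$$(Cs\eta^{1/4}/r)^r\le\eta^{r/4}.$$
Increasing $\Lambda$ makes the union bound over descriptions at most $\eta$.

**For item 3.** This follows from item 2 by the perceptron argument [12]. Let $\|y\|=1$, let $T$ be the set of indices in question, and put $\sigma_j=\operatorname{sign}\langle X_j,y\rangle$. Start from $g=0$. While some $j\in T$ has $\sigma_j\langle X_j,g\rangle\le1$, add $\sigma_jX_j$ to $g$.

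After $q\ge1$ additions, $q/\sqrt s<\langle g,y\rangle\le\|g\|\le\sqrt{3q}$. The process therefore stops with $q<3s$ and $\|g\|\le3\sqrt s$. At that point, every $j\in T$ satisfies $|\langle X_j,g\rangle|>1\ge\eta^{1/8}\|g\|/\sqrt s$. Item 2 gives $|T|\le\Lambda s$. ∎

For a finite sequence $(c_i)$, let $c^*_r$ be the $r$-th largest of the $|c_i|$, extended by zeros. Put $L=4\Lambda+18$.

**Lemma B.4 (One Step).** *Assume the conclusions of Lemma B.3. If $y=h_0+\sum_ic_iX_i$ with $h_0\in\mathcal N$, then*
$$c^*_{Ls}\le\frac{4\|y\|}{\sqrt s}+12\eta^{1/64}\lambda,\qquad\lambda=\frac1s\sum_{r>s}c_r^*.$$

*Proof.* Assume $c^*_{Ls}>0$, so that $\lambda>0$. Let $T$ be the set of good indices among those of the $Ls$ largest coefficients. Then $|T|\ge(L-1)s$.

We sparsify by Maurey's method [13], with the caps held fixed. Include each $i$ in a set $I$ independently with probability $p_i=\min(1,|c_i|/\lambda)$. Put $\tilde c_i=c_i/p_i$ on $I$ and $\tilde c_i=0$ elsewhere. Then
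$$\sum_ip_i\le2s,\qquad\mathbb E\tilde c_i=c_i,\qquad\operatorname{Var}\tilde c_i\le\lambda^2p_i.$$
Define
$$g=h_0+\sum_i\tilde c_iX_i,\qquad\zeta_j=\sum_{i\ne j}(\tilde c_i-c_i)\langle X_i,X_j\rangle.$$
We have $\mathbb E\|g-y\|^2\le2s\lambda^2$, and $\mathbb E\zeta_j^2\le\eta^{1/32}\lambda^2$ for $j\in T$. By three applications of Markov's inequality, some outcome satisfies
$$|I|\le8s,\qquad\|g-y\|^2\le8s\lambda^2,\qquad\sum_{j\in T}\zeta_j^2\le4|T|\eta^{1/32}\lambda^2.$$

At least half of the indices in $T$ have $|\zeta_j|\le3\eta^{1/64}\lambda$. Since $|T|/2>(8+2\Lambda)s$, one of them lies outside $I$ and outside the exceptional sets for $g$ and $y$ in Lemma B.3. For this index,
$$c_j\|X_j\|^2=\langle X_j,y\rangle-\langle X_j,g\rangle+\zeta_j.$$
Therefore
$$\frac12c^*_{Ls}\le\frac{\|y\|}{\sqrt s}+\eta^{1/8}\Big(\frac{\|y\|}{\sqrt s}+3\lambda\Big)+3\eta^{1/64}\lambda,$$
which gives the claim. ∎

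### B.3 Proof of Theorem 4.1

**The Event.** Put $s_q=L^qk$ and $\nu_q=s_q/n$. Apply Lemma B.3 at every scale with $\nu_q\le\eta_0$. The failure probabilities sum to at most $C\eta_0^{1/8}$. For small $\eta_0$ and large $n$, all these conclusions, item 1 and (B.1) hold with probability at least $1-\delta$. The rest of the argument is deterministic.

**Reduction to Bounded Weights.** If $F=0$, Lemma B.1 suffices. Otherwise normalize $\|F\|=1$. Move the exceptional caps of Lemma B.1 into $h$ and set their coefficients $\beta_i$ to zero. Now $h\in\Sigma_{2k}$ and $|\beta_i|\le n^A$ for all regular $i$. Put
$$E=\|\Pi_{>n^{1/D}}F\|+n^{-3},\qquad B=n^{\alpha/2}E,\qquad w_i=|\beta_i|z_i^{d/2},\qquad S_q=\sum_{r>s_q}w_r^*.$$

**The Recursion.** At scale $s_q$,
$$HF=Hh+\sum_ic_iX_i,\qquad c_i=\beta_i\|\Pi\psi_i\|.$$
By (A.3), $|c_i|\asymp K^{-3/2}w_i$. Also $\|Hh\|\le1+n^{A+1}$, so some $h_0\in\mathcal N$ satisfies $\|h_0+\sum_ic_iX_i\|\le E$. Since $\sqrt{s_q}\,K^{3/2}=n^{\alpha/2}\nu_q^{1/8}$, Lemma B.4 yields
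$$s_q\,w^*_{s_{q+1}}\le C\nu_q^{1/64}(B+S_q).$$
There are at most $\eta_0n$ weights. Grouping them by rank gives
$$S_{q+1}\le\sum_{j\ge q,\ \nu_j\le\eta_0}s_{j+2}\,w^*_{s_{j+1}}\le C\sum_{j\ge q,\ \nu_j\le\eta_0}\nu_j^{1/64}(B+S_j).$$
Choose $\eta_0$ so small that $C\sum_{\nu_j\le\eta_0}\nu_j^{1/64}\le1/2$. Since $S_j\le S_{q+1}$ for $j>q$, we obtain
$$S_{q+1}\le B+2C\nu_q^{1/64}S_q.$$

**Iteration.** Let $q_0=200(A+5)$. For $q\le q_0$ we have $\nu_q\le L^{q_0}n^{-1/3}$. For large $n$, these scales satisfy $\nu_q\le\eta_0$ and $2C\nu_q^{1/64}\le n^{-1/200}\le1/2$. Starting from $S_0\le n^{A+2}$,
$$S_{q_0}\le2B+n^{-3}\le3B.$$
Let $J$ consist of the caps moved into $h$ and the indices of the $s_{q_0}$ largest weights. Then $|J|\le(1+L^{q_0})k$, and (4.1) follows. ∎

## C Proofs of the Results in Section 3

### C.1 Proof of Theorem 3.1

Take $\eta_0,n_0$ from Theorem 4.1 with $\delta/2$ in place of $\delta$. We will choose $t_0,\vartheta\in(0,1)$ and $n_1\ge n_0$, in this order, depending only on $d,f,\delta$.

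**Choice of Scale.** With probability at least $1-\delta/2$, at most $Cm/(\tau\delta)$ fixed neurons are non-affine. Conditionally on their indices, they give independent random caps. Let $n$ be the least integer with
$$n\ge n_1,\qquad\eta_0n\ge Cm/(\tau\delta),\qquad n^{\alpha/4}\ge Pm.$$
Then $n^\alpha\le C_{d,f,\delta}(1+(m/\tau)^\alpha+(Pm)^4)$.

Put $k=\lfloor n^{\alpha/4}\rfloor\ge Pm$. Since $\alpha/4\le5/8$, Theorem 4.1 applies, and its conclusions hold with total probability at least $1-\delta$. On this event, suppose that some $F\in\mathcal F_P$ satisfies
$$\|f-F\|\le\vartheta n^{-\alpha/2}.\tag{C.1}$$

**The Fixed Neurons Have Small Weights.** By (2.2),
$$n^{\alpha/2}\|\Pi_{>n^{1/D}}f\|\le C\|\Pi_{>n^{1/D}}f\|_{\mathcal H}\to0\qquad(n\to\infty).$$
Also $n^{\alpha/2-3}\|F\|\le n^{-1}(\|f\|+1)$. Write $F=F_0+h+\sum_i\beta_i\psi_i$. For large $n_1$, the left side of (4.1) is at most $4\vartheta$.

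**Comparison of Differences.** Let $t=t_0n^{-\alpha/4}$. Let $\Omega$ be the set of triples on which $\Delta_t$ vanishes for every neuron of $h$, every cap in $J$ and every small cap. Each small cap is supported on a set of measure at most $C/n$. Lemma 4.2 therefore gives
$$\mathbb P(\Omega^c)\le Ct_0+Cn^{-3/(2D)}.$$
Only regular caps outside $J$ contribute to $\Delta_tF$ on $\Omega$. Using Lemma 4.2, (C.1) and $z^{d-1}\le Cz^{d/2}$,
$$t^{-2}\|\mathbf 1_\Omega\Delta_tf\|_1\le4\vartheta/t_0^2+C\vartheta.\tag{C.2}$$
On the other hand,
$$t^{-2}\|\mathbf 1_\Omega\Delta_tf\|_1\ge\|\mathcal Df\|_1-\|\mathcal Df\|_2\,\mathbb P(\Omega^c)^{1/2}-\|t^{-2}\Delta_tf-\mathcal Df\|_2.\tag{C.3}$$

Since $f$ is not affine, $\|\mathcal Df\|_1>0$. Choose $t_0$ so that the right side of (C.3) exceeds $\frac12\|\mathcal Df\|_1$ for all large $n$. Choose $\vartheta$ so that the right side of (C.2) is less than $\frac12\|\mathcal Df\|_1$. For large $n_1$, the two bounds contradict each other. Hence (C.1) fails for every $F\in\mathcal F_P$. ∎

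### C.2 Proof of Theorem 3.2

**The Fixed Group.** We use a recursion of the type familiar from greedy approximation [2]. Let $Q_j$ project onto the orthogonal complement of $j$ independent neurons with law (2.1). Put
$$\lambda_j=\sup_{\|g\|_{\mathcal H}\le1}\mathbb E\|Q_jg\|^2\le C.$$
By (A.2), $\|\Pi_\ell\phi_\theta\|^2\le C(1+\ell)^{-4}$ for every $\theta\in\mathbb S^d$. Split $\phi_\theta$ at a degree $K\asymp\lambda_j^{-1/(d+2)}$ and use (2.2):
$$\mathbb E\|Q_j\phi_\theta\|^2\le2\lambda_j\|\Pi_{\le K}\phi_\theta\|_{\mathcal H}^2+2\|\Pi_{>K}\phi_\theta\|^2\le C(\lambda_jK^D+K^{-3})\le C\lambda_j^{1-1/\alpha}.$$

Let $g=\int a\phi_\theta\,d\rho$ with $\|a\|_{L_2(\rho)}\le1$, and put $e_j=\mathbb E\|Q_jg\|^2$. Adding one neuron and using (2.1) gives, with $0/0=0$,
$$e_j-e_{j+1}\ge\frac1\tau\,\mathbb E\int\frac{\langle Q_jg,\phi_\theta\rangle^2}{\|Q_j\phi_\theta\|^2}\,d\rho.$$
Since $e_j=\mathbb E\int a\langle Q_jg,\phi_\theta\rangle\,d\rho$, Cauchy–Schwarz yields
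$$e_j^2\le C\tau\lambda_j^{1-1/\alpha}(e_j-e_{j+1}).$$
Thus $1/e_{j+1}\ge1/e_j+c\lambda_j^{1/\alpha-1}/\tau$.

Take the infimum over $g$ and put $y_j=\lambda_j^{-1/\alpha}\ge c$. Then $y_{j+1}^\alpha\ge y_j^\alpha+cy_j^{\alpha-1}/\tau$. Because $1/(\tau y_j)$ is bounded, this implies $y_{j+1}\ge y_j+c/\tau$. Therefore
$$\mathbb E\|Q_jg\|^2\le C(1+j/\tau)^{-\alpha}\|g\|_{\mathcal H}^2\qquad(g\in\mathcal H).\tag{C.4}$$

**The Trainable Group.** Let $N=\sum_{\ell\le R}N_\ell\le CR^D$ and $\Phi=\sum_{\ell\le R}N_\ell\mathsf P_\ell$. Then $p(x)=\int p(y)\Phi(x\cdot y)\,d\mu(y)$. By Carathéodory's theorem,
$$p(x)=\sum_{j=1}^{N+1}a_j\Phi(x\cdot v_j),\qquad v_j\in\mathbb S^{d-1},\quad\sum_j|a_j|\le\|p\|.$$
On $[-1,1]$ we have $|\Phi|\le N$, so Markov's polynomial inequality gives $|\Phi''|\le R^4N$. Linear interpolation of $\Phi$ on $q$ equal intervals uses $q+1$ neurons and has error at most $R^4Nq^{-2}$.

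If $k\ge2(N+1)$, take $q=\lfloor k/(N+1)\rfloor-1$. Otherwise use the zero network. In both cases,
$$\inf_{h\in\Sigma_k}\|p-h\|\le CR^{3d+1}(1+k)^{-2}\|p\|.\tag{C.5}$$

**Combination.** By monotonicity of $\mathcal E$, it suffices to use $\lfloor Pm/2\rfloor$ trainable neurons, which leaves at least $m/2$ fixed neurons. Apply (C.5) to $p$ and (C.4) to $f-p$. ∎

### C.3 Proof of Theorem 3.4

Constants in this proof may depend on $f$. Assume $m\ge\tau$ and put $y=P/P_c$. Theorems 3.1 and 3.2 give $\mathcal E(0)\asymp(m/\tau)^{-\alpha}$. With $p=\Pi_{\le R}f$, they also give
$$\frac c{1+y^4}\le\frac{\mathcal E(P)}{\mathcal E(0)}\le C\inf_{R\ge1}\Big(\|\Pi_{>R}f\|_{\mathcal H}^2+R^{6d+2}y^{-4}\Big).\tag{C.6}$$
The right side tends to zero as $y\to\infty$.

When $m/\tau\to\infty$ we have $P_c\to0$, so $\mathcal E(1)/\mathcal E(0)\to0$. Hence, uniformly in $P$,
$$1-G(P)=\frac{\mathcal E(P)}{\mathcal E(0)}+o(1).$$
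If $y\to\infty$, then $G(P)\to1$. If $y$ stays bounded along a subsequence, then $G(P)$ stays bounded away from one along it. This proves item 1.

For fixed small $\varepsilon$ and large $m/\tau$, the left side of (C.6) gives $P_\varepsilon\ge c\varepsilon^{-1/4}P_c$. The right side gives $P_\varepsilon\le C_\varepsilon P_c$. Rounding $Pm$ to an integer is harmless because $mP_c\to\infty$. This proves item 2.

For a polynomial, the right side of (C.6) is at most $Cy^{-4}$, which proves item 3. ∎

## References

[1] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* 18 (2017).

[2] R. DeVore and V. Temlyakov, Some remarks on greedy algorithms. *Adv. Comput. Math.* 5 (1996).

[3] S. Floyd and M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Mach. Learn.* 21 (1995). See also [5] for compression by the perceptron.

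[4] P. Goldberg and M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18 (1995).

[5] T. Graepel, R. Herbrich and R. Williamson, From margin to sparsity. *NIPS* (2000).

[6] X. He, H. Lao, X. Lu and S. Zhang, Phase transition from random features to fully trainable networks. arXiv:2610.31663.

[7] X. Liu, T. Mao and J. Xu, Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687.

[8] X. Liu, T. Mao and J. Xu, Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.

[9] Y. Liu, T. Mao, J. W. Siegel and J. Xu, Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere. arXiv:2611.00656.

[10] T. Mao and J. Xu, Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060.

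[11] S. Mei, T. Misiakiewicz and A. Montanari, Generalization error of random features and kernel methods: hypercontractivity and kernel matrix concentration. arXiv:2101.10588.

[12] A. Novikoff, On convergence proofs on perceptrons. *Proc. Symp. Math. Theory of Automata* (1962).

[13] G. Pisier, Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* (1980–81).

[14] H. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* 8 (1970).

[15] I. Safran and O. Shamir, Depth-width tradeoffs in approximating natural functions with neural networks. *ICML* (2017).

[16] J. W. Siegel and J. Xu, High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Appl. Comput. Harmon. Anal.* 58 (2022).

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

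[18] H. Warren, Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133 (1968).

[19] D. Yarotsky, Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017).
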